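\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cas}{C_{\mathrm{as}}}
\newcommand{\Csp}{C_{\mathrm{sp}}}
\newcommand{\Ccr}{C_{\mathrm{CR}}}

\title{\bfseries Switch Screening and Certified Reuse for\\ LLM-Embedded Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large language model (LLM) makes the decisions inside a simulator, queries to it can dominate the cost of policy search. For $d$ policy parameters and $m$ decisions per trajectory, Jin and Gao (2026) reach squared gradient-mapping norm $\epsilon$ with $O(d^{5/2}\epsilon^{-5/2})$ trajectories when the expected number of action switches is linear in the perturbation. Under pathwise stability they use $O(d^2\epsilon^{-2})$ trajectories, and hence $O(md^2\epsilon^{-2})$ queries. We improve both bounds with the same access to the LLM. Switch screening tests many coordinates with one pair of trajectories and lowers the leading term of the first bound to $d^{3/2}\epsilon^{-5/2}$. Certified reuse keeps a trajectory for as long as its actions provably stay the same. It lowers the second bound to $\widetilde O(\min\{d\epsilon^{-2},d^{5/2}\epsilon^{-3/2}\})$ trajectories and $O(d^2\epsilon^{-2})$ single queries, which removes the factor $m$ from the leading term. We also prove lower bounds for all randomized methods. Already in polylogarithmic dimension, they show that the first rate is optimal and that the query count of the second method is optimal up to logarithmic factors.
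\end{abstract}

\section{Introduction}

Operational simulators need a model of how people respond to a policy. A large language model (LLM) can supply one by reading each person's situation and choosing an action \citep{park2023}. The resulting simulator is expensive, since one trajectory may contain thousands of such decisions. It also provides no derivatives, so policy search has to rely on finite differences.

\citet{jin2026} analyze coordinate-wise gradient estimation (CGE) in this setting when the LLM returns action scores. Their maximal-coupling estimator (MS-CGE) applies when a perturbation of radius $c$ causes $O(c^\kappa)$ action switches in expectation. For $0<\kappa<2$, it finds an $\epsilon$-stationary policy with $O((d/\epsilon)^{3-\kappa/2})$ replications. Their first-switch estimator (FS-CGE) needs $O(d^2\epsilon^{-2})$ replications under pathwise Lipschitz stability. Each replication makes order $m$ LLM queries. To our knowledge, these are the best available bounds for the problem.

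Both methods generate new trajectories for every coordinate and every iteration. With shared randomness, most of these trajectories would repeat actions that have already been seen. Avoiding the repetition is difficult because the direct way to check that a trajectory is unchanged is to query the LLM at all of its events. We develop two cheaper checks, one across coordinates and one across iterations.

We obtain the following results, which Table~\ref{tab:rates} summarizes. A \emph{rollout} is one trajectory generated with the LLM.
\begin{itemize}
\item CGE with switch screening (SS-CGE) simulates individual coordinates only after a block test detects a change. A symmetric weight corrects exactly for the changes that the test misses. For $\kappa\le1$, this divides the MS-CGE bound by $\min\{d,(d/\epsilon)^{\kappa/4}\}$, which equals $d$ for small $\epsilon$.
\item CGE with certified reuse (CR-CGE) shares a few rollouts among all coordinates and stores them with a radius within which their actions cannot change. The rollout count falls from order $\epsilon^{-2}$ to order $\epsilon^{-3/2}$, up to logarithms. The total number of LLM queries falls by a factor of order $m$ as $\epsilon\to0$. Individual trajectories need not be differentiable in the policy.
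\item We prove lower bounds for every randomized method with score access. They show that the new dimension exponent of SS-CGE is optimal, and that both the $d^2\epsilon^{-2}$ term and an $m\epsilon^{-3/2}$ term are necessary under pathwise stability.
\end{itemize}

\begin{table}[ht]\centering\small
\caption{Cost of an $\epsilon$-stationary policy, omitting logarithms and the constants in the assumptions. Here $T=\min\{d\epsilon^{-2},d^{5/2}\epsilon^{-3/2}\}$. Theorem~\ref{thm:lower} gives the ranges of the lower bounds.}\label{tab:rates}
\begin{tabular}{lllll}\toprule
Condition & Cost & Jin and Gao & This paper & Lower bound\\\midrule
Sparsity, $\kappa=1$ & Rollouts & $d^{5/2}\epsilon^{-5/2}$ & $d^{3/2}\epsilon^{-5/2}+(d/\epsilon)^{9/4}$ & $d^{3/2}\epsilon^{-5/2}$\\
Stability & Rollouts & $d^2\epsilon^{-2}$ & $T$ & \\
Stability & All queries & $md^2\epsilon^{-2}$ & $d^2\epsilon^{-2}+mT$ & $d^2\epsilon^{-2}+m(d/\epsilon)^{3/2}$\\\bottomrule
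\end{tabular}
\end{table}

\paragraph{Related work.}
The model, the assumptions, and the descent analysis come from \citet{jin2026}. Simultaneous perturbation also handles all coordinates with two runs \citep{spall1992}, but it assigns each observed switch to every coordinate, which multiplies the variance by $d$. Our block tests follow group testing \citep{dorfman1943} and simulation factor screening \citep{bettonvil1997}. The coupling that makes these tests consistent is correlated sampling \citep{kleinberg2002,holenstein2007}. Our addition is the weight that preserves the mean even when switches cancel within a block.

Branching at a random event is familiar from measure-valued differentiation \citep{heidergott2008} and reinforcement learning \citep{kakade2002}. Reuse of old replications usually relies on likelihood ratios \citep{feng2017}. With smooth log-likelihoods and bounded importance-weight variance, policy gradient methods need $O(\epsilon^{-3/2})$ trajectories \citep{xu2020}, or $\widetilde O(\epsilon^{-1})$ when all past trajectories are reweighted \citep{montenegro2026}. Neither condition is assumed here. Moreover, one likelihood ratio takes $m$ LLM queries, as many as a new rollout. We instead use certificates, as in kinetic data structures \citep{basch1999}. Like \citet{montenegro2026}, we control the dependence caused by reuse with a covering argument.

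Our lower bounds use the chain method of \citet{carmon2020} and \citet{arjevani2023}, together with the Gaussian information calculation of \citet{duchi2015}. In our normalization, \citet{xia2026} prove an $\Omega(d\epsilon^{-2})$ zeroth-order bound for Euclidean Lipschitz samples. Nested constructions that fit a long chain into few dimensions appear in \citet{zhou2026} and the work they cite, and we use a simple version of that idea. These results do not address rare switches or the length of a trajectory.

Section~\ref{sec:model} states the model and Section~\ref{sec:est} defines the estimators. Section~\ref{sec:analysis} gives the upper and lower bounds, Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Problem Formulation}\label{sec:model}

\noindent\textit{Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $e_j$ for a coordinate vector, $\TV$ for total variation distance, and $\Pi_\Theta$ for projection. The symbol $\widetilde O$ hides logarithms of the problem parameters.

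A policy $\theta$ belongs to a closed convex set $\Theta\subseteq\R^d$. A \emph{scenario} $\xi$ collects the physical randomness. At event $e=1,\dots,m$, an action $a_e$ is drawn from $p_e^\theta(\cdot\mid\xi,a_{<e})$ on a set $\mathcal A$ of size $\nu$. For an active event, this is the softmax of finite LLM scores over the non-null actions. An inactive event takes the null action. A sequence or prefix is \emph{supported} if it has positive probability. The objective is
\[
J(\theta)=\E[L(\theta,\xi,a)],\qquad\text{with}\quad J(\theta_0)-\inf_\Theta J\le\Delta
\]
at the initial policy $\theta_0$.

A method may draw scenarios, reuse them, and impose actions on the physical simulator, as FS-CGE does. It observes a scenario only through losses and probability vectors. Each vector costs one \emph{score evaluation}, that is, one LLM query. A rollout therefore costs at most $m$ evaluations, and a replication of \citet{jin2026} consists of two to four rollouts. A \emph{probe} is a single evaluation at a stored prefix. Replaying stored actions through the physical simulator does not query the LLM.

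\begin{assumption}\label{as:smooth}
The simulator is defined on the closed $c_0$-neighborhood of $\Theta$, and $\nabla J$ is $L_J$-Lipschitz there.
\end{assumption}

A \emph{coordinate pair} of radius $c\in(0,c_0]$ has the form $x^\pm=x\pm ce_j$. The remaining assumptions concern coordinate pairs in a set $\mathcal D$.

\begin{remark}\label{rem:domain}
If $\Theta$ is a product of nondegenerate intervals, including $\R^d$, we take $\mathcal D=\Theta$. Our assumptions then follow from those of \citet{jin2026}. For other sets, $\mathcal D$ is the $c_0$-neighborhood of $\Theta$, which slightly enlarges their set of centers. In both cases, for small $c$, each $\theta\in\Theta$ lies in an axis-parallel cube of side $2c$ inside $\mathcal D$. Any $\theta,\theta'\in\Theta$ are also joined by a chain of coordinate pairs in $\mathcal D$ of total length $\|\theta-\theta'\|_1$.
\end{remark}

\section{Gradient Estimation}\label{sec:est}

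We first recall the coupling in MS-CGE. For probability vectors $p^\pm$, let $\delta=\TV(p^+,p^-)$ and $p^\wedge=\min\{p^+,p^-\}$. With probability $1-\delta$, both systems take a \emph{common draw} from $p^\wedge/(1-\delta)$. Otherwise they take independent \emph{residual draws} from $(p^\pm-p^\wedge)/\delta$, and their actions differ. Applying this rule at every event of a shared scenario defines the \emph{MS law}.

\subsection{CGE with Switch Screening}

\paragraph{A coupling of all policies.}
A seed contains $\xi$ and, for each event, an independent sequence of uniform points $(b_t,y_t)$ in $\mathcal A\times[0,1]$. Given the probability vector $p$ at that event, the rollout accepts the first $t$ with $y_t<p(b_t)$ and takes action $b_t$. This action has law $p$. The \emph{trace} $\mathsf T(x)$ lists the $m$ accepted indices under policy $x$. Equal traces imply equal actions. A pair of policies is \emph{split} if its traces differ.

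For a coordinate pair that is not split, let $L^\pm$ be the two losses. For a split pair, return to the first event at which the indices differ and redraw its actions. Use residual draws with probability $(1+\delta)/2$ and a common draw otherwise. Finish under the MS law with fresh randomness, and let $L^\pm$ be the resulting losses. We call this step a \emph{repair}. In either case, put $Y=(L^+-L^-)/(2c)$.

\paragraph{Block tests.}
Choose a cube of side $2c$ in $\mathcal D$ that contains $\theta$. Let $X$ be a uniform vertex, independent of the seed, and let $X^j$ be its neighbor in coordinate $j$. Write $Y_j$ for the quotient on the edge $\{X,X^j\}$ and $S_j$ for the event that this edge is split.

Partition the coordinates into $\lceil d/\ell\rceil$ blocks of size at most $\ell$. For a vertex $x$ and block $I$, obtain $x^{[I]}$ by setting the coordinates in $I$ to their lower values. The block test is $F_I(x)=\ind\{\mathsf T(x)\ne\mathsf T(x^{[I]})\}$. For $j\in I$, define
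\begin{equation}\label{eq:ss}
Z_j^0=Y_j\ind\{S_j^c\},\qquad
Z_j^1=\frac{2F_I(X)}{F_I(X)+F_I(X^j)}\,Y_j\ \text{ on }S_j,\qquad Z_j^1=0\ \text{ on }S_j^c.
\end{equation}
The endpoints $X$ and $X^j$ are tested against the same vertex $X^{[I]}$. On $S_j$ they cannot both agree with it, so the denominator is positive.

To compute $Z^1$, we simulate $X$ and each $X^{[I]}$. If $F_I(X)=0$, the whole block contributes zero and its edges are never simulated. The SS-CGE estimate $\widehat g^{\mathrm{SS}}$ is the average of $n_0$ independent copies of $Z^0$ plus the average of $n_1$ further independent copies of $Z^1$.

\subsection{CGE with Certified Reuse}

This estimator uses the sensitivity bounds $M_e$ of Assumption~\ref{as:stable} below, with sum $M>0$.

\paragraph{Branches shared by all coordinates.}
A seed is now $\omega=(\xi,R,U_1,\dots,U_m)$. Its components are independent, $\Prob(R=e)=M_e/M$, and each $U_e$ is uniform on $[0,1]$. Fix an order on $\mathcal A$. The base path $a$ selects its action at event $e$ by inverting the distribution function at $U_e$. For each action $b$ supported at event $R$, the branch $a^b$ follows $a$ before $R$, takes $b$, and continues by inversion with $U_{R+1},\dots,U_m$. The base path is one of the branches, so at most $\nu$ rollouts are needed.

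Let $D_jf(\theta)$ be the one-sided difference quotient with step $ce_j$ or $-ce_j$, choosing a step that stays in $\mathcal D$. One contribution is
\begin{equation}\label{eq:cr}
G_j(\theta,\omega)=D_jL(\theta,\xi,a)+\frac{M}{M_R}\sum_bD_jp_R^\theta(b\mid\xi,a_{<R})\,L(\theta,\xi,a^b),
\end{equation}
where the actions are held fixed in both differences. Once the branches are known, the full vector $G$ costs $d+1$ probes.

\paragraph{Certificates.}
The \emph{margin} of a branch at event $e$ is the distance from $U_e$ to the nearest of the first $\nu-1$ cumulative probabilities at that event. Define
\[
\rho(\theta,\omega)=\min_{\text{branches}}\ \min_{e:M_e>0}\frac{2\,(\text{margin at }e)}{M_e}.
\]
This radius is available as soon as the branches are built. They remain exactly the same within $\ell_1$ distance less than $\rho$ (Proposition~\ref{prop:cert}). Algorithm~\ref{alg:cr} therefore rebuilds them only after the policy has moved that far. It rounds the evaluation points to a grid so that a union bound can control the effect of reuse.

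\begin{algorithm}[ht]
\caption{Projected stochastic approximation with CR-CGE}\label{alg:cr}
\begin{algorithmic}[1]
\Require Step size $\eta$, iterations $K$, pool size $n$, batch size $n_b$, radius $c$, grid width $h$.
\State Draw independent seeds $\omega_1,\dots,\omega_n$.
\For{$k=0,\dots,K-1$}
\State Round $\theta_k$ to the grid $\theta_0+h\mathbb Z^d$ and project onto $\Theta$ to obtain $x_k$.
\For{each of $n_b$ independent uniform indices $i\in\{1,\dots,n\}$}
\If{seed $i$ has no branches, or $\|x_k-\bar x_i\|_1\ge\bar\rho_i$}
\State Build its branches at $x_k$. Set $\bar x_i\gets x_k$ and $\bar\rho_i\gets\rho(x_k,\omega_i)$.
\EndIf
\State Compute $G(x_k,\omega_i)$ from the stored branches and $d+1$ probes.
\EndFor
\State Average these vectors to obtain $\widehat g_k$, and set $\theta_{k+1}\gets\Pi_\Theta(\theta_k-\eta\widehat g_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Analysis of CGEs with Screening and Reuse}\label{sec:analysis}

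Let $N(a^+,a^-)$ count the events at which two action sequences differ. Both analyses use the following bound on the effect of a switch.

\begin{assumption}\label{as:loss}
For every coordinate pair $x^\pm$ in $\mathcal D$ of radius $c$, every scenario, and all $a^\pm$ supported under $x^\pm$,
\[
|L(x^+,\xi,a^+)-L(x^-,\xi,a^-)|\le L_fc+\Cas N(a^+,a^-).
\]
\end{assumption}

\subsection{Bias, Variance, and Cost of SS-CGE}

\begin{assumption}\label{as:sparse}
There are $\Csp,\kappa>0$ such that $\E N\le\Csp c^\kappa$ under the MS law for every coordinate pair in $\mathcal D$ of radius $c$.
\end{assumption}

\begin{theorem}\label{thm:ss}
Under Assumptions~\ref{as:smooth}--\ref{as:sparse},
\[
\E\|\widehat g^{\mathrm{SS}}-\nabla J(\theta)\|^2\le9dL_J^2c^2+\frac{dL_f^2}{4n_0}+\frac{d(L_f^2+\Cas^2m\Csp c^{\kappa-2})}{n_1}.
\]
Let $\pi=\min\{1,2\Csp c^\kappa\}$ and $\ell=\min\{d,\lceil\pi^{-1/2}\rceil\}$. A copy of $Z^0$ costs $d+1$ rollouts, and a copy of $Z^1$ costs at most $2+7d\sqrt\pi$ rollouts in expectation. If $\kappa>1$, then $Z^1=0$ almost surely and the last term can be omitted.
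\end{theorem}

The last term is twice the variance bound for MS-CGE. A full MS-CGE gradient replication costs $2d$ rollouts, whereas the cost of $Z^1$ tends to two as $c\to0$.

\subsection{Bias and Certificates of CR-CGE}

\begin{assumption}\label{as:stable}
For every coordinate pair $x^\pm$ in $\mathcal D$ of radius $c$, every scenario, and every prefix supported under both policies, $\TV(p_e^{x^+},p_e^{x^-})\le M_ec$.
\end{assumption}

This is the pre-switch condition of \citet{jin2026} with exponent one. Let $B$ bound $|L(\theta,\xi,a)-L(\theta,\xi,a')|$ over supported sequences, and put $\Ccr=(L_f+MB)/2$. One can always take $B=\Cas m$, so $\Ccr$ is at most their constant $C_{\mathrm{FS}}=(L_f+M(L_fc_0+\Cas m))/2$.

\begin{theorem}\label{thm:cr}
Under Assumptions~\ref{as:smooth}, \ref{as:loss}, and \ref{as:stable}, for each fixed $\theta\in\Theta$,
\[
|G_j(\theta,\omega)|\le\Ccr,\qquad|\E G_j(\theta,\omega)-\partial_jJ(\theta)|\le(M\Ccr+L_J)c.
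\]
\end{theorem}

The next result shows that the certificates are valid and are rarely short.

\begin{proposition}\label{prop:cert}
Under Assumption~\ref{as:stable}, if $\theta,\theta'\in\Theta$ and $\|\theta'-\theta\|_1<\rho(\theta,\omega)$, then the two policies have the same base path and branches, and $\rho(\theta',\omega)\le2\rho(\theta,\omega)$. For each fixed $\theta$ and $r\ge0$, we have $\Prob(\rho(\theta,\omega)\le r)\le\nu^2Mr$.
\end{proposition}

\subsection{Projected Stochastic Approximation}

Fix $0<\eta\le1/(2L_J)$ and let $\mathcal G_\eta(\theta)=\eta^{-1}[\theta-\Pi_\Theta(\theta-\eta\nabla J(\theta))]$. A random policy $\widehat\theta\in\Theta$ is \emph{$\epsilon$-stationary} if $\E\|\mathcal G_\eta(\widehat\theta)\|^2\le\epsilon$. Both methods take $K$ projected steps and return a uniform element of $\{\theta_0,\dots,\theta_{K-1}\}$. The guarantee thus implies the criterion $\min_{k<K}\E\|\mathcal G_\eta(\theta_k)\|^2\le\epsilon$ of \citet{jin2026}. The following theorem is our main result.

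\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and \ref{as:loss} hold, and let $\epsilon$ be sufficiently small.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sparse} with $\kappa\le1$, SS-CGE finds an $\epsilon$-stationary policy with
\[
O\big(d^{2-\kappa/2}\epsilon^{-3+\kappa/2}+(d/\epsilon)^{3-3\kappa/4}\big)
\]
rollouts in expectation. For $\kappa>1$, the bound is $O(d^2\epsilon^{-2})$. The constants depend only on $m,\Delta,\eta$, and the constants in the assumptions.
\item[(b)] Under Assumption~\ref{as:stable}, put $\Gamma=\Ccr^2\Delta/\eta$. CR-CGE finds an $\epsilon$-stationary policy with $O(\Gamma d^2\epsilon^{-2})$ probes and
\[
\min\left\{O\!\left(\frac{\nu\Gamma d}{\epsilon^2}\right),\
\widetilde O\!\left(\frac{\nu^3M\Delta\Ccr^2d^{5/2}}{\epsilon^{3/2}}+\frac{\nu(\Ccr^2d^2+d\Delta/\eta)}{\epsilon}\right)\right\}
\]
rollouts in expectation. The constants are absolute.
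\end{enumerate}
\end{theorem}

The FS-CGE bound is $O(m\,C_{\mathrm{FS}}^2(\Delta/\eta)d^2\epsilon^{-2})$ score evaluations. The total in part (b) is $O(\Gamma d^2\epsilon^{-2})+o(\epsilon^{-2})$ as $\epsilon\to0$. The factor $m$ is therefore saved even when $M$ and $B$ grow with the horizon. The exponent $3/2$ has a simple origin. The pool contains about $\epsilon^{-1}$ seeds, the iterates travel a distance of about $\epsilon^{-1/2}$, and each seed is rebuilt at a nearly constant rate per unit distance.

\subsection{Lower Bounds}

The next theorem allows adaptive queries at any policy and prefix, unlimited reuse of scenarios, and free loss evaluations.

\begin{theorem}\label{thm:lower}
Fix $0<\kappa\le1$. There is a constant $\bar C$, depending only on $\kappa$, for which the following holds when $\epsilon$ is sufficiently small and $d\ge\log^4(1/\epsilon)$. Consider instances on boxes with two non-null actions that satisfy Assumptions~\ref{as:smooth} and \ref{as:loss} with $c_0=1$, $L_f=0$, and $L_J,\Delta,\Cas,B\le\bar C$. Let $\eta\le1/(2\bar C)$. A randomized method that finds an $\epsilon$-stationary policy on every instance of one of the following classes has the stated worst-case expected number of score evaluations.
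\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sparse} with $\Csp\le\bar C$, for $m=1$ and $d\le\epsilon^{-\kappa/4}$, the number is
\[
\Omega\big(d^{2-\kappa/2}\epsilon^{-3+\kappa/2}\big).
\]
\item[(b)] Under Assumption~\ref{as:stable} with $M\le\bar C$, for $m\le1/\epsilon$ and $d\le1/(100\epsilon)$, the number is
\[
\Omega\left(\frac{d^2}{\epsilon^2\log(1/\epsilon)}+\frac{m\,d^{3/2}}{\epsilon^{3/2}}\right).
\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main}(a) up to a constant throughout its range. Part (b) matches the total cost of CR-CGE up to logarithms when $m\le\max\{d,(d\epsilon)^{-1/2}\}$, and for every $m$ in its range when $d$ is polylogarithmic in $1/\epsilon$. In the remaining cases, the gap is at most a factor $\widetilde O(d)$.

\section{Conclusion}\label{sec:conclusion}

Screening saves a factor $d$ in the leading cost of optimization under switch sparsity. Certified reuse saves a factor $m$ in the leading number of LLM queries under pathwise stability. Both savings are optimal, up to logarithms, in the ranges described above.

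These are worst-case guarantees, and we have not tested the methods numerically. CR-CGE needs known bounds $M_e$ and memory for its pool. It also still makes order $d^2\epsilon^{-2}$ physical replays, so its benefit is greatest when LLM queries dominate the cost. The exact power of $d$ in the $m\epsilon^{-3/2}$ term remains open, and our lower bounds do not cover very small dimensions.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2023)]{arjevani2023} Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199.
\bibitem[Basch et al.(1999)]{basch1999} Basch, J., Guibas, L., and Hershberger, J. (1999). Data structures for mobile data. \emph{Journal of Algorithms}, 31.
\bibitem[Bettonvil and Kleijnen(1997)]{bettonvil1997} Bettonvil, B. and Kleijnen, J. (1997). Searching for important factors in simulation models with many factors: Sequential bifurcation. \emph{European Journal of Operational Research}, 96.
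\bibitem[Carmon et al.(2020)]{carmon2020} Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184.
\bibitem[Dorfman(1943)]{dorfman1943} Dorfman, R. (1943). The detection of defective members of large populations. \emph{Annals of Mathematical Statistics}, 14.
\bibitem[Duchi et al.(2015)]{duchi2015} Duchi, J., Jordan, M., Wainwright, M., and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Transactions on Information Theory}, 61.
\bibitem[Feng and Staum(2017)]{feng2017} Feng, M. and Staum, J. (2017). Green simulation: Reusing the output of repeated experiments. \emph{ACM Transactions on Modeling and Computer Simulation}, 27.
\bibitem[Heidergott and V\'azquez-Abad(2008)]{heidergott2008} Heidergott, B. and V\'azquez-Abad, F. (2008). Measure-valued differentiation for Markov chains. \emph{Journal of Optimization Theory and Applications}, 136.
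\bibitem[Holenstein(2007)]{holenstein2007} Holenstein, T. (2007). Parallel repetition: Simplifications and the no-signaling case. \emph{STOC}.
\bibitem[Jin and Gao(2026)]{jin2026} Jin, R. and Gao, S. (2026). Gradient estimation for LLM-embedded simulation optimization. arXiv:2611.10809.
\bibitem[Kakade and Langford(2002)]{kakade2002} Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. \emph{ICML}.
\bibitem[Kleinberg and Tardos(2002)]{kleinberg2002} Kleinberg, J. and Tardos, \'E. (2002). Approximation algorithms for classification problems with pairwise relationships. \emph{Journal of the ACM}, 49.
\bibitem[Montenegro et al.(2026)]{montenegro2026} Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. (2026). Reusing trajectories in policy gradients enables fast convergence. \emph{ICML}. arXiv:2506.06178.
\bibitem[Park et al.(2023)]{park2023} Park, J. S., O'Brien, J., Cai, C., Morris, M., Liang, P., and Bernstein, M. (2023). Generative agents: Interactive simulacra of human behavior. \emph{UIST}.
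\bibitem[Spall(1992)]{spall1992} Spall, J. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Transactions on Automatic Control}, 37.
\bibitem[Xia and Yuan(2026)]{xia2026} Xia, Y. and Yuan, X.-T. (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem[Xu et al.(2020)]{xu2020} Xu, P., Gao, F., and Gu, Q. (2020). Sample efficient policy gradient methods with recursive variance reduction. \emph{ICLR}.
\bibitem[Zhou et al.(2026)]{zhou2026} Zhou, H., Liu, C., and Suzuki, T. (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\end{thebibliography}

\appendix
\section{Supporting Results and Proofs}

\subsection{Proof of Theorem~\ref{thm:ss}}

\paragraph{The repaired pair has the MS law.}
Consider an event before which the indices have agreed. The regions $\{(b,y):y<p^\pm(b)\}$ have a union of area $1+\delta$ and an intersection of area $1-\delta$. The indices agree exactly when the first point in the union lies in the intersection. Conditional on this, the action is a common draw. The indices differ with probability $2\delta/(1+\delta)$, so the repair uses residual draws with overall probability $\delta$ and a common draw otherwise. Later events follow the MS rule by construction. Hence the repaired pair has the MS law.

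A split produces a switch with conditional probability at least $1/2$. Therefore
\begin{equation}\label{eq:split}
\Prob(\text{split})\le\min\{1,2\E N\}\le\pi.
\end{equation}
Divide a coordinate pair into $r$ equal pieces. If the pair is split, so is one of the pieces, and thus $\Prob(\text{split})\le2r\Csp(c/r)^\kappa$. For $\kappa>1$, letting $r\to\infty$ shows that splits have probability zero.

\paragraph{Moments.}
Condition on the seed, the unordered edge $\{X,X^j\}$, and the repair randomness. This fixes $Y_j$ and $S_j$, while $X$ is uniform on the two endpoints. On $S_j$, the weights in \eqref{eq:ss} at the two endpoints are $(1,1)$, $(2,0)$, or $(0,2)$. Their mean is one and their mean square is at most two. Assumptions~\ref{as:loss} and \ref{as:sparse}, with $N^2\le mN$, now give
\[
\E[Z_j^0+Z_j^1]=\E Y_j,\qquad|Z_j^0|\le L_f/2,\qquad
\E(Z_j^1)^2\le2\E Y_j^2\le L_f^2+\Cas^2m\Csp c^{\kappa-2}.
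\]
The MS law has the correct marginal at each event, so $\E[Y_j\mid X]$ is the average of $\partial_jJ$ over the edge. This differs from $\partial_jJ(X)$ by at most $L_Jc$. Since $\|X-\theta\|\le2c\sqrt d$, the bias has norm at most $3L_Jc\sqrt d$. Adding the variances proves the error bound.

\paragraph{Cost.}
For $Z^0$ we simulate $X$ and its $d$ neighbors and need no repairs. For $Z^1$, a path of at most $\ell$ edges joins $X$ to $X^{[I]}$. If $F_I(X)=1$, one of these edges is split. Since $X$ is independent of the seed, \eqref{eq:split} gives $\Prob(F_I(X)=1)\le\ell\pi$. Each coordinate in such a block needs one rollout at $X^j$ and at most two for the repair. The expected cost is at most $1+\lceil d/\ell\rceil+3d\ell\pi\le2+7d\sqrt\pi$. \qed

\subsection{Proofs of Theorem~\ref{thm:cr} and Proposition~\ref{prop:cert}}

An active and an inactive event have distributions at distance one. For a pair with $Mc<1$, Assumption~\ref{as:stable} and induction over events therefore show that both policies support the same sequences. Subdividing the chains in Remark~\ref{rem:domain} extends this to all the policies we use, and gives
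\begin{equation}\label{eq:lip}
\TV(p_e^\theta,p_e^{\theta'})\le\tfrac12M_e\|\theta-\theta'\|_1\qquad(\theta,\theta'\in\Theta)
\end{equation}
on every supported prefix. Apply Assumption~\ref{as:loss} to compare both $(\theta,a)$ and $(\theta,a')$ with $(\theta',a)$, and let the coordinate neighbor $\theta'$ tend to $\theta$. This shows that $B=\Cas m$ is admissible.

\paragraph{Proof of Theorem~\ref{thm:cr}.}
Let $\theta'$ be the neighbor used by $D_j$. The pair has radius $c/2$, so $|D_jL|\le L_f/2$ and $\sum_b|D_jp_e^\theta(b)|\le M_e$. Since $\sum_bD_jp_e^\theta(b)=0$, we may center the branch losses to lie in $[-B/2,B/2]$. This gives $|G_j|\le\Ccr$.

Let $P$ and $P'$ be the laws of $(\xi,a)$ under $\theta$ and $\theta'$. Coupling event by event gives $\TV(P,P')\le Mc/2$. Let $V_e(\xi,a_{<e},b)$ be the expected value of $L(\theta,\xi,\cdot)$ when action $b$ follows the prefix and later actions are drawn under $\theta$. Define
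\[
\phi(\xi,a)=D_jL(\theta,\xi,a)+\sum_e\sum_bD_jp_e^\theta(b\mid\xi,a_{<e})V_e(\xi,a_{<e},b).
\]
Then $|\phi|\le\Ccr$ as above, and averaging \eqref{eq:cr} gives $\E G_j=\E_P\phi$. Next, write
\[
J(\theta')-J(\theta)=\E_{P'}[L(\theta',\cdot)-L(\theta,\cdot)]+(\E_{P'}-\E_P)L(\theta,\cdot).
\]
Telescope the last term over the laws that use $\theta'$ for the first $e$ events and $\theta$ afterwards. The $e$th difference is $\E_{P'}\sum_b(p_e^{\theta'}-p_e^\theta)(b)V_e$, as in the performance difference identity of \citet{kakade2002}. Hence $D_jJ(\theta)=\E_{P'}\phi$, and
\[
|\E G_j-D_jJ(\theta)|\le2\Ccr\TV(P,P')\le M\Ccr c.
\]
Finally, $|D_jJ-\partial_jJ|\le L_Jc/2$. \qed

\paragraph{Proof of Proposition~\ref{prop:cert}.}
By \eqref{eq:lip}, on an unchanged prefix each cumulative probability moves by at most $M_e\|\theta-\theta'\|_1/2$. This is zero if $M_e=0$ and less than the margin otherwise, so no cumulative probability crosses $U_e$. Induction over events shows that the paths agree. The same bound on the change in the margins gives $\rho(\theta',\omega)\le\rho(\theta,\omega)+\|\theta-\theta'\|_1\le2\rho(\theta,\omega)$.

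Given $\xi,R,U_{<e}$, at most $\nu$ probability vectors occur at event $e$. They are determined, while $U_e$ is uniform. Each has margin at most $M_er/2$ with probability at most $(\nu-1)M_er$. Summing over vectors and events proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use the descent argument of \citet{jin2026}, noting that it holds pathwise. Put $E_k=\widehat g_k-\nabla J(\theta_k)$ and $\widehat{\mathcal G}_k=(\theta_k-\theta_{k+1})/\eta$. Projection gives $\langle\widehat g_k,\widehat{\mathcal G}_k\rangle\ge\|\widehat{\mathcal G}_k\|^2$ and $\|\widehat{\mathcal G}_k-\mathcal G_\eta(\theta_k)\|\le\|E_k\|$. By smoothness and Young's inequality,
\[
J(\theta_{k+1})\le J(\theta_k)-\tfrac\eta4\|\widehat{\mathcal G}_k\|^2+\tfrac\eta2\|E_k\|^2.
\]
Take $K=\lceil16\Delta/(\eta\epsilon)\rceil$. If $\E\|E_k\|^2\le\epsilon/12$ for every $k$, then summing gives
\begin{equation}\label{eq:descent}
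\frac1K\sum_{k<K}\E\|\widehat{\mathcal G}_k\|^2\le\frac{5\epsilon}{12},\qquad
\frac1K\sum_{k<K}\E\|\mathcal G_\eta(\theta_k)\|^2\le\epsilon.
\end{equation}
No independence between iterations is required.

\paragraph{Part (a).}
Use fresh seeds at each iteration and $c=\sqrt{\epsilon/d}/(18L_J)$. For $\kappa\le1$, each term in Theorem~\ref{thm:ss} is at most $\epsilon/36$ with $n_0=O(d/\epsilon)$ and $n_1=O((d/\epsilon)^{2-\kappa/2})$. The expected number of rollouts is at most
\[
K\big[n_0(d+1)+n_1(2+7d\sqrt\pi)\big],\qquad\sqrt\pi=O((\epsilon/d)^{\kappa/4}).
\]
This gives the stated bound because $3-3\kappa/4\ge2$. For $\kappa>1$, only $Z^0$ is needed.

\paragraph{Part (b): accuracy.}
Let $\epsilon'=\epsilon/(192d)$, and choose
\begin{gather*}
c=\frac{\sqrt{\epsilon'}}{M\Ccr+L_J},\qquad h=\eta\sqrt{\epsilon'},\qquad
\Lambda=2+d\log\Big(2+\frac{2K\eta\Ccr\sqrt d}{h}\Big),\\
n_b=\lceil\Ccr^2/\epsilon'\rceil,\qquad n=\lceil2\Ccr^2\Lambda/\epsilon'\rceil.
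\end{gather*}
By Proposition~\ref{prop:cert}, the algorithm computes exactly $G(x_k,\omega_i)$. All iterates are within $K\eta\Ccr\sqrt d$ of $\theta_0$. Thus every $x_k$ lies in a deterministic set $\mathcal N\subseteq\Theta$ with $\log|\mathcal N|\le\Lambda-2$.

Let $\bar G(x)=n^{-1}\sum_iG(x,\omega_i)$ and $g(x)=\E G(x,\omega)$. Hoeffding's inequality gives
\[
\Prob\Big(\max_{x\in\mathcal N}|\bar G_j(x)-g_j(x)|^2>t\Big)\le2|\mathcal N|\exp\big(-nt/(2\Ccr^2)\big).
\]
Integrating shows that this maximum has mean at most $2\Ccr^2\Lambda/n\le\epsilon'$. Now decompose
\[
E_k=[\widehat g_k-\bar G(x_k)]+[\bar G(x_k)-g(x_k)]+[g(x_k)-\nabla J(x_k)]+[\nabla J(x_k)-\nabla J(\theta_k)].
\]
Each bracket has mean squared norm at most $d\epsilon'$. For the first, condition on the pool and the past and use the independent batch indices. For the others, use the maximal bound, Theorem~\ref{thm:cr}, and $\|x_k-\theta_k\|\le h\sqrt d/2$, respectively. Hence $\E\|E_k\|^2\le16d\epsilon'=\epsilon/12$.

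\paragraph{Part (b): cost.}
There are $Kn_b(d+1)=O(\Gamma d^2\epsilon^{-2})$ probes and at most $Kn_b$ builds. Each build costs at most $\nu$ rollouts, which gives the first entry of the minimum.

For the second entry, put $s_t=\|x_{t+1}-x_t\|_1$ and $\rho_i(x)=\rho(x,\omega_i)$. These radii are almost surely positive on $\mathcal N$. Suppose seed $i$ is built at time $k$ and is later rebuilt. Let $k'>k$ be the first time with $\|x_{k'}-x_k\|_1\ge\rho_i(x_k)$, which is no later than the next build. For $k\le t<k'$, Proposition~\ref{prop:cert} gives $\rho_i(x_t)\le2\rho_i(x_k)$. These steps have total length at least $\rho_i(x_k)$, so
\[
\sum_{t=k}^{k'-1}\min\{1,2s_t/\rho_i(x_t)\}\ge1.
\]
The intervals $[k,k')$ for a given seed are disjoint. With $\bar s=\eta\sqrt{d\epsilon}$, the total number of builds is therefore at most $n+\Psi S$, where
\[
\Psi=\max_{x\in\mathcal N}\sum_{i=1}^n\min\{1,2\bar s/\rho_i(x)\},\qquad S=\sum_{t<K-1}(1+s_t/\bar s).
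\]
We have $s_t\le\sqrt d(\eta\|\widehat{\mathcal G}_t\|+h\sqrt d)$, so $s_t/\bar s\le1+\|\widehat{\mathcal G}_t\|/\sqrt\epsilon$. By \eqref{eq:descent}, $(\E S^2)^{1/2}\le3K$.

For fixed $x$, the summands in $\Psi$ are independent and lie in $[0,1]$. With $\alpha=2\nu^2M\bar s$, Proposition~\ref{prop:cert} bounds their means by
\[
\mu=\int_0^1\min\{1,\alpha/t\}\,dt\le\alpha\big(1+\max\{0,\log(1/\alpha)\}\big).
\]
Their sum has exponential moment at most $\exp(2n\mu)$. A union bound gives $\Prob(\Psi>2n\mu+\log|\mathcal N|+t)\le\exp(-t)$, and hence $(\E\Psi^2)^{1/2}\le2n\mu+\Lambda$. By Cauchy--Schwarz, the expected number of rollouts is at most
\[
\nu\big[n+3K(2n\mu+\Lambda)\big].
\]
Substituting $\Lambda=\widetilde O(d)$, $n=\widetilde O(\Ccr^2d^2/\epsilon)$, and $K\mu=\widetilde O(\nu^2M\Delta\sqrt{d/\epsilon})$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

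Notation is local to this subsection. We first build an objective whose optimization requires finding many hidden sign vectors. We then realize it by three simulators and bound the information that each query reveals.

\paragraph{The objective.}
Let $\lambda$ be either $\sqrt\epsilon$ or $d^{-1/2}$, so that $\lambda\ge\sqrt\epsilon$. Put $\gamma=5\lambda\sqrt\epsilon$, and let $H$ be the largest integer with $40\cdot2^H\gamma\le1/8$. Take a complete binary tree of height $H$, with leaves at height zero. For $0\le i\le H$, define
\[
r_i=2^{i/2},\qquad d_i=\lfloor d/(4(i+1)^2)\rfloor.
\]
Since $H=O(\log(1/\epsilon))$, we have $d_i\ge d/(8(i+1)^2)=\Omega(\log^2(1/\epsilon))$.

Reserve two groups of $d_i$ coordinates for each height, with all groups disjoint. This is possible because $2\sum_id_i<d$. All left children of height $i$ share one group, and all right children share the other. The root counts as a left child. For a coordinate of height $i$, put $y_j=\theta_j\sqrt{d_i}/(\lambda r_i)$. The box $\Theta$ is given by $|y_j|\le3$, with unused coordinates free, and $\theta_0=0$.

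Fix smooth nondecreasing functions $\chi,\sigma,\psi$ with bounded derivatives such that:
\begin{itemize}
\item $\chi(y)=y$ on $[-3,3]$, $|\chi|\le4$, and $\chi'\le1$;
\item $\sigma=0$ on $(-\infty,1]$ and $\sigma=1$ on $[2,\infty)$;
\item $\psi=0$ on $(-\infty,1/2]$, $\psi'\ge1$ on $[1,2]$, and $\psi\le4$.
\end{itemize}
Give each node $v$ an independent uniform sign vector $u_v$ on its group, called its \emph{key}. For $v$ of height $i$, let $z_v=d_i^{-1}\sum_ju_{v,j}\chi(y_j)\in[-4,4]$. Set $\tau_0=8$ and $\tau_i=2\tau_{i-1}+12r_i$, so that $\tau_i\le40\cdot2^i$. At a leaf, put $\Phi_v=4+z_v$. At a node of height $i$ with left and right children $v_0,v_1$, put
\begin{equation}\label{eq:tree}
\Phi_v=(1-\sigma(z_{v_0}))\Phi_{v_0}+\sigma(z_{v_0})\big[\tau_{i-1}+\Phi_{v_1}+r_i\sigma(z_{v_1})(4+z_v)\big]+r_i\psi(z_{v_0}).
\end{equation}
By induction, $0\le\Phi_v\le\tau_i$. Let $\Phi$ be the function at the root. Up to an additive constant, the objective is $J=-\gamma\Phi$, so $\Delta\le1/8$.

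Let $\Phi^\circ$ be defined by the same recursion with leaf values $4$. Let $W_v$ be the probability of reaching leaf $v$ in the walk that moves right from each node $w$ with probability $\sigma(z_{w_0})$. Then
\begin{equation}\label{eq:decomp}
\Phi=\Phi^\circ+\sum_{\text{leaves }v}W_vz_v,\qquad0\le\gamma\Phi^\circ\le1/8.
\end{equation}

\begin{lemma}\label{lem:reg}
We have $\|\nabla^2J\|=O(1)$ and $\gamma|\partial_j\Phi^\circ|=O(1)$. If the variables $z_w$ of one height each change by at most $t$, then $(W_v)$ changes by $O(t)$ in $\ell_1$ norm.
\end{lemma}

\begin{proof}
Treat the $z_w$ as free variables in $[-4,4]$, and write $|w|$ for the height of $w$. We claim that, for every $v$ and $i\le k$,
\[
\sum_{|w|=i}\Big|\frac{\partial\Phi_v}{\partial z_w}\Big|=O(2^i),\qquad
\sum_{|w|=i,\,|w'|=k}\Big|\frac{\partial^2\Phi_v}{\partial z_w\partial z_{w'}}\Big|=O(2^i).
\]
The first sum is at most $r_i$ when $|v|=i$, and is $O(\tau_{i+1})$ when $|v|=i+1$. At greater heights, \eqref{eq:tree} makes it a convex combination of the children's sums, so the bound does not grow.

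For the second sum, first take $|v|=k$. It vanishes at a leaf. Otherwise $\partial\Phi_v/\partial z_v=r_k\sigma(z_{v_0})\sigma(z_{v_1})$, so the sum is $O(r_k)$ for $i=k-1$ and zero for other $i$. When $|v|=k+1$, differentiating \eqref{eq:tree} gives the children's second derivatives and bounded multiples of their first derivatives at height $i$. Further terms of size $O(\tau_{k+1})$ occur only if $i=k$. At greater heights we again have convex combinations. This proves the claim, and the same proof applies to $\Phi^\circ$.

For $|w|=i$, the derivatives in $\theta$ satisfy
\begin{equation}\label{eq:z}
|\partial_jz_w|\le\frac1{\lambda r_i\sqrt{d_i}},\qquad\|\nabla z_w\|\le\frac1{\lambda r_i},\qquad\|\nabla^2z_w\|=O\big((\lambda r_i)^{-2}\big).
\end{equation}
The Hessian block of $\Phi$ for heights $i,k$ thus has norm $O(\lambda^{-2}2^{-|i-k|/2})$. Summing over each block row gives $\|\nabla^2J\|=O(\gamma/\lambda^2)=O(1)$. Also $r_i\le\gamma^{-1/2}$, so
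\[
\gamma|\partial_j\Phi^\circ|=O\big(\sqrt\gamma(H+1)/(\lambda\sqrt d)\big).
\]
This is $O((H+1)/\sqrt d)$ for $\lambda=\sqrt\epsilon$ and $O(\sqrt\gamma\log(1/\gamma))$ for $\lambda=d^{-1/2}$. Both are $O(1)$. The last claim holds because only one step of the walk uses variables of a given height.
\end{proof}

\begin{lemma}\label{lem:grad}
If $\theta\in\Theta$, $z_{\mathrm{root}}\le2$, and $\eta\le1/10$, then $\|\mathcal G_\eta(\theta)\|^2\ge25\epsilon/11$.
\end{lemma}

\begin{proof}
We show by induction that if $z_v\le2$, then the subtree of $v$ contains a \emph{witness} $w$. This means that $z_w\le2$, that $\partial\Phi_v/\partial z_w\ge r_{|w|}$, and that the derivative vanishes for every other node sharing the group of $w$. A leaf is its own witness. For an internal node of height $i$, there are four cases.
\begin{itemize}
\item If $z_{v_0}\le1$, the gradient is that of $\Phi_{v_0}+r_i\psi(z_{v_0})$. The witness of $v_0$ works because $\psi'\ge0$.
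\item If $1<z_{v_0}<2$, take $w=v_0$. The bracket in \eqref{eq:tree} is at least $\Phi_{v_0}$, and $\Phi_{v_0}$ is nondecreasing in $z_{v_0}$. The derivative is therefore at least $r_i\psi'(z_{v_0})\ge r_i$.
\item If $z_{v_0}\ge2$ and $z_{v_1}\le2$, the gradient is that of $\Phi_{v_1}+r_i\sigma(z_{v_1})(4+z_v)+r_i\psi(z_{v_0})$. The witness of $v_1$ works, since the added terms are nondecreasing in $z_{v_1}$ and otherwise involve different groups.
\item If $z_{v_0}\ge2$ and $z_{v_1}>2$, take $w=v$, whose derivative is $r_i$.
\end{itemize}
Now let $w$ be a witness for the root, of height $i$. On its group, $-u_{w,j}\partial_jJ\ge5\sqrt{\epsilon/d_i}$. The numbers $3-u_{w,j}y_j$ lie in $[0,6]$ and have mean at least one. At least $d_i/11$ of them are therefore at least $1/2$. Each such coordinate can move a distance $\lambda/(2\sqrt{d_i})\ge5\eta\sqrt{\epsilon/d_i}$ in the descent direction within the box. Its component of $\mathcal G_\eta$ has magnitude at least $5\sqrt{\epsilon/d_i}$, which proves the lemma.
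\end{proof}

\paragraph{Three simulators.}
In each simulator, the loss is a known function of the actions. A scenario has independent components $\xi_v$, one per leaf, and the law of $\xi_v$ depends only on $u_v$.

Simulators I and II use $\lambda=\sqrt\epsilon$ and one active event. Any further events are inactive. The action is $0$ or $1$ and equals the loss, with
\[
p^\theta(1\mid\xi)=\tfrac12-\gamma\Phi^\circ-\sum_vW_v\zeta_v,\qquad\zeta_v=\sum_j\xi_{v,j}\chi(y_j).
\]
We will have $\E\xi_v=\gamma u_v/d_0$ and $|\zeta_v|\le1/4$. The probability then lies in $[1/8,3/4]$, and \eqref{eq:decomp} gives $J=1/2-\gamma\Phi$.

\emph{Simulator I.} Let $p=(\epsilon/d)^{\kappa/2}$ and $\beta=16\gamma/(d_0p)$. In the range of part (a), $d_0p\le1$ and $\beta\le1/2$. For each $j$ in the group of $v$, let $\xi_v=\pm e_j/16$ with probability $p(1\pm\beta u_{v,j})/2$. Otherwise let $\xi_v=0$.

To check Assumption~\ref{as:sparse}, take a pair of radius $c\le1$ in a coordinate of height $i$, and put $t=\min\{1,c\sqrt{d/\epsilon}/r_i\}$. Then $\chi(y_j)$ changes by at most $8t$, so $(W_v)$ changes by $O(t/d_i)$. Moreover, $\E|\zeta_v|\le d_0p/4$, and the expected absolute change in $\zeta_v$ is at most $pt/2$. Using Lemma~\ref{lem:reg} and $t\le t^\kappa$, we obtain
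\[
\E N=O\big(c+(i+1)^2pt\big)=O\big(c+(i+1)^2r_i^{-\kappa}c^\kappa\big)=O(c^\kappa).
\]

\emph{Simulator II.} Let $A=\sqrt{\epsilon/d}$ and $s=A/(8\sqrt{\log(1/\epsilon)})$. Obtain $\xi_v$ by clipping each coordinate of a Gaussian vector with mean $\mu u_v$ and covariance $s^2I$ to $[-A,A]$. For a positive sign, the clipped mean vanishes at $\mu=0$ and has derivative at least $1/2$ for $0\le\mu\le A/2$. Some $\mu\le2\gamma/d_0\le A/2$ therefore gives the required mean. We have $|\zeta_v|\le\sqrt{\epsilon d}\le1/10$ and $|\partial_j\zeta_v|\le1$. Lemma~\ref{lem:reg} and \eqref{eq:z} give $\sum_v|\partial_jW_v|=O(1/\sqrt{\epsilon d})$. Hence Assumption~\ref{as:stable} holds with $M=O(1)$.

\emph{Simulator III.} Let $\lambda=d^{-1/2}$, and suppose $m'=m-H-2\ge m/2$. The component $\xi_v$ contains a uniform sign vector $b_v$ on the group of $v$ and $m'$ further signs. The product of these further signs has conditional mean $4\gamma\langle u_v,b_v\rangle$ given $b_v$, and they are uniform given their product and $b_v$. The conditional mean has magnitude at most $5\sqrt{\epsilon d}\le1/2$.

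All actions are signs. The first has mean $-\gamma\Phi^\circ$. The next $H$ actions perform the walk defining $W$ and name a leaf $v$. Action $H+2$ has mean $(4d_0)^{-1}\sum_jb_{v,j}\chi(y_j)$. The last $m'$ actions equal the further signs of $\xi_v$. The loss is
\[
a_1-\prod_{e=H+2}^ma_e.
\]
Given the leaf $v$, the product has mean $\gamma z_v$, so $J=-\gamma\Phi$. We can take $\Cas=2$ and $B=4$. Events $1$ and $H+2$ have sensitivity $O(1)$. By \eqref{eq:z}, the walk has sensitivities $O((i+1)/r_i)$, and the remaining events have sensitivity zero. Thus $M=O(1)$.

To make all scores finite, mix each kernel with an arbitrarily small multiple of the uniform law. The answers carry the same information as before. The objective changes arbitrarily little in $C^2$ norm, so Lemma~\ref{lem:grad} remains valid with the bound $2\epsilon$.

\paragraph{Every leaf must be found.}
Take $\bar C\ge5$ large enough for the bounds above. Suppose a method has worst-case expected cost $\bar Q$, and stop it after $Q=\lceil10\bar Q\rceil$ evaluations. We may assume $Q\le\epsilon^{-5}$, since otherwise the theorem holds. Count the output as a final query. A query at $\theta$ \emph{hits} $v$ if $z_v(\theta)>1/2$. By Lemma~\ref{lem:grad} and Markov's inequality, the root is hit with probability at least $1/2-1/10$. By Hoeffding's inequality, a list of $Q+1$ points independent of $u_v$ hits $v$ with probability at most
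\begin{equation}\label{eq:hit}
(Q+1)\exp(-d_{|v|}/128)\le\exp(-d_{|v|}/200).
\end{equation}

Define the \emph{$v$-blind run} by replacing $\sigma(z_v)$ and $\psi(z_v)$ with zero in all answers. It makes the same queries as the true run up to and including the first hit of $v$. For internal $v$, the only remaining dependence on $u_v$ is through $\sigma(z_{v_0})\sigma(z_{v_1})z_v$. This term vanishes until both children have been hit. Deleting it as well gives a run independent of $u_v$, to which \eqref{eq:hit} applies. A union bound over nodes shows that the following event $\mathcal E$ has probability $1-o(1)$: an internal node is hit only after both its children. On $\mathcal E$, hitting a node requires hitting every leaf below it.

In Simulators I and II, \emph{charge} an evaluation to each leaf with $W_v>0$. In Simulator III, charge it to the leaf named by its prefix, if there is one. Let $q_v$ count the charges to $v$ strictly before its first hit. Suppose $W_v,W_{v'}>0$ with $v$ to the left of $v'$. The query then hits the left child of their last common ancestor, so on $\mathcal E$ the leaf $v$ has been hit by that time. Each evaluation therefore counts toward at most one $q_v$, and
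\begin{equation}\label{eq:charge}
\sum_vq_v\le Q\quad\text{on }\mathcal E.
\end{equation}

\paragraph{Information per charge.}
Fix a leaf $v$. Condition on the other keys, the other components of all scenarios, and the method's randomness. Stop the $v$-blind run before it receives the answer to its $(q+1)$st charged evaluation, and call its transcript $Y$. Uncharged answers do not involve $u_v$ or $\xi_v$. Let $P_u$ be the law of $Y$ given $u_v=u$, and let $u^{(j)}$ be $u$ with sign $j$ reversed. Independence of the signs and convexity of relative entropy give
\[
I(u_v;Y)\le\sum_jI(u_{v,j};Y\mid u_{v,-j})\le\sum_j\E_u\mathrm{KL}(P_u\Vert P_{u^{(j)}}).
\]
By the chain rule, the last sum is at most $q\iota$, with $\iota$ as follows.

In Simulator I, reveal all of $\xi_v$ at the first charge on a scenario. Reversing one sign contributes $p\beta\log\frac{1+\beta}{1-\beta}\le4p\beta^2$. Thus $\iota=O(\epsilon^2/(dp))$.

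In Simulator II, first remove the clipping of $\xi_v$. At most $Q$ scenarios are evaluated, so this alters the run with probability at most $2Qd\epsilon^8=o(1)$. A charged answer now reveals one linear functional of a Gaussian vector. Orthogonalize it against the earlier functionals on the same scenario. It is then either redundant or conditionally Gaussian with mean $\mu\langle u_v,g\rangle$ and variance $s^2$, for a unit vector $g$ determined by the past. The divergences sum to $\sum_j2\mu^2g_j^2/s^2=2\mu^2/s^2$. Thus $\iota=O(\epsilon\log(1/\epsilon)/d)$.

In Simulator III, the vector $b_v$ and any $m'-1$ of the further signs are jointly uniform, whatever the key. Reveal $b_v$ for free. Information then arrives only when the last unread sign of a scenario is read, which happens at most $q/m'$ times. Reversing $u_{v,j}$ changes the conditional mean of that sign by $8\gamma$ within $[-1/2,1/2]$. This contributes $O(\gamma^2)$, so $\iota=O(d\gamma^2/m)=O(\epsilon/m)$.

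\paragraph{Summing over leaves.}
Take $q=\lfloor d_0/(4000\iota)\rfloor$. If $v$ is hit and $q_v\le q$, then the stopped blind run also hits $v$. Apply data processing to this event, comparing the joint law of $(u_v,Y)$ with the product of its marginals. By \eqref{eq:hit},
\[
\Prob(v\text{ is hit},\ q_v\le q)\le\frac{q\iota+\log2}{d_0/200}+o(1)\le\frac1{10}.
\]
Hence $\Prob(\mathcal E,\ q_v>q)\ge1/4$ for every leaf. Taking expectations in \eqref{eq:charge} gives
\[
Q\ge2^H(q+1)/4=\Omega\big(d/(\gamma\iota)\big).
\]
For the three simulators, this is respectively
\[
\Omega\big(d^{2-\kappa/2}\epsilon^{-3+\kappa/2}\big),\qquad\Omega\big(d^2\epsilon^{-2}/\log(1/\epsilon)\big),\qquad\Omega\big(md^{3/2}\epsilon^{-3/2}\big).
\]
The first bound proves part (a). The other two prove part (b) when $m\ge2(H+2)$. For smaller $m$, we have $m=O(\log(1/\epsilon))$, and the second bound already dominates the third. \qed

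\end{document}
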